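# THE CRITICAL DIMENSION FOR ORACLE EFFICIENCY IN THE LOGISTIC ADDITIVE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many predictors can a logistic additive model contain if one component is to be estimated, at a point, as well as when the others are known? We consider independent data with $n_1$ events and $n_0\ge n_1$ non-events. The squared Hölder norms of order $\beta\ge1$ of the components have a bounded sum, and the predictor density among non-events is unknown but lies between fixed positive constants. No sparsity is assumed. Up to factors $n_1^{\delta}$, with $\delta>0$ arbitrary, the critical dimension is the median of $n_0n_1^{-1/(2\beta+1)}$, $n_1$ and $n_0/n_1$. Below it, two-step estimators attain the oracle rate and, with undersmoothing, are asymptotically equivalent to the oracle smoother. Above it, every estimator misses the oracle rate by a power of $n_1$.

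## 1. Introduction

For a binary response $Y$ and predictors $\mathbf X=(X_1,\dots,X_d)^{\mathrm T}$, the generalized additive model (GAM) of Hastie and Tibshirani (1990) with logistic link is

$$
\mathrm P(Y=1\mid \mathbf X)=b'\Big\{c+\sum_{\alpha=1}^d m_\alpha(X_\alpha)\Big\},\qquad b(y)=\log(1+e^y). \tag{1.1}
$$

For fixed $d$ it is well understood. Stone (1986) obtained the univariate rate with splines. Horowitz and Mammen (2004) and Yu, Park and Mammen (2008) matched the "oracle smoother", which estimates $m_1$ with the other components known. Liu, Yang and Härdle (2013) did so by spline-backfitted kernel smoothing, uniformly and for weakly dependent data. Their motivation was high-dimensional data, and their application had 1000 insolvent and 18610 solvent firms. This raises two linked questions. How large may $d$ be? And is the limit set by the number of observations or by the number of events?

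For the identity link, Wahl (2014) gave sufficient conditions for the oracle property with growing $d$. Related work includes Gregory, Mammen and Wahl (2021) on sparse models and Ferrere, Gamboa and Loubes (2026) on minimax rates under unknown designs. A nonlinear link brings a remainder quadratic in the first-step error. Neglecting it, as the usual argument does, requires $d=o(n_1^{1/2})$ in the model below. For rare events, Wang (2020) showed that in fixed dimension the information is governed by the number of events. In growing dimension, practice relies on the disputed rule of ten events per variable; see Peduzzi et al. (1996) and van Smeden et al. (2016).

We answer both questions for independent data, under the smoothness and density bounds (A1) and (A2) below. Let there be $n_1$ events and $n_0\ge n_1$ non-events, and let $h_*=n_1^{-1/(2\beta+1)}$ be the optimal bandwidth for smoothness $\beta\ge1$. Up to arbitrarily small powers of $n_1$, the largest dimension that permits oracle efficiency is

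$$
d^*=\operatorname{median}\{\,n_0h_*,\ \ n_1,\ \ n_0/n_1\,\}. \tag{1.2}
$$

The three terms count the non-events in a kernel window, the events, and the non-events per event. As non-events are added, $d^*$ first grows, then stays at one predictor per event, and grows again once $n_0>n_1^2$.

Each of four arguments supplies one side of (1.2).

* A multiresolution correction of arbitrary order reaches $\min(n_0h_*,n_1)$, although its splines may have far more coefficients than there are events. It uses the hyperbolic truncation of Kerkyacharian and Picard (1996) and Robins et al. (2017), sample-split Taylor expansions as in Koltchinskii and Li (2023), and the randomized matrix inversion of Agarwal, Bullins and Hazan (2017).
* A balancing scheme reaches $n_0/n_1$ without fitting the other components. Its aim is that of Hirshberg and Wager (2021) and Gu et al. (2026). Its mechanism combines defensive forecasting and multicalibration (Vovk, Takemura and Shafer, 2005; Hébert-Johnson et al., 2018) with PAC-Bayesian bounds (Catoni, 2007).
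* Correlated fine-scale perturbations of design and regression, in the spirit of Robins et al. (2009), exclude dimensions beyond $n_0h_*$.
* A hidden direction with matched moments, as in Diakonikolas, Kane and Stewart (2017), excludes dimensions beyond $\max(n_1,n_0/n_1)$. Here the moments must be matched under two laws at once.

To our knowledge (1.2) is new. Unlike the results of Liu, Yang and Härdle (2013), ours are pointwise and do not cover dependent data. The boundary $d=d^*n_1^{o(1)}$ is left open in general.

Section 2 lists the assumptions and Section 3 describes the oracle smoother. Section 4 constructs the estimators. Section 5 gives the lower bounds and the main theorem, and Section 6 discusses computation and examples. Proofs are in the Appendix.

## 2. Model assumptions

Write $\mathbf X=(T,Z)\in[0,1]^d$ with $T=X_1$ and $d\ge2$. Conditionally on the responses, an i.i.d. sample from (1.1) consists of $n_1$ *cases* with law $P_1$ and $n_0$ *controls* with law $P_0$, all independent. Moreover

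$$
\frac{dP_1}{dP_0}=e^{m},\qquad m(t,z)=m_1(t)+g(z),\qquad g(z)=m_0+\sum_{\alpha\ge2}m_\alpha(z_\alpha),
$$

where $m_0$ is a constant. We work with this two-sample model, which also covers case-control studies. We identify $m_1$ by $\int_0^1e^{m_1}=1$, so that

$$
e^{g(z)}=\int_0^1e^{m(t,z)}\,dt. \tag{2.1}
$$

The target is $m_1(x)$ at a fixed $x\in(0,1)$.

Fix $\beta\ge1$ and put $\ell=\lceil\beta\rceil-1$. Let $\|v\|_{C^\beta}$ be the sum of $\|v^{(j)}\|_\infty$, $0\le j\le \ell$, and the Hölder constant of order $\beta-\ell$ of $v^{(\ell)}$. The constants $L>0$ and $0<c_f<1<C_f$ below are known and do not depend on $d$.

**(A1)** $\sum_{\alpha=1}^d\|m_\alpha\|_{C^\beta}^2\le L^2$.

**(A2)** $P_0$ has a density $f$ with $c_f\le f\le C_f$ on $[0,1]^d$.

Assumption (A1) keeps the variance of the log-odds bounded and allows every component to be active. Assumption (A2) is the customary density bound, without continuity. Holding its constants fixed restricts the total dependence among the predictors.

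Let $\mathcal P$ be the class defined by (A1) and (A2). Limits are taken as $n_1\to\infty$, with $n_0\ge n_1$ and $d$ depending on $n_1$. All $O_p$ and $o_p$ terms are uniform over $\mathcal P$. We write $P_y\varphi$ for expectations, $\mathbb P_y\varphi$ for sample means, and $\tau=n_1/n_0$.

## 3. Oracle smoothers

Let $K$ be a bounded probability density supported on $[-1,1]$. Put

$$
K_h=h^{-1}K\{(T-x)/h\},\qquad \mathbf r=\big(\{(T-x)/h\}^j\big)_{j=0}^{\ell},
$$

and let $\mathbf e_0$ be the first unit vector. An oracle who knows $g$ maximizes the local log-likelihood of the pooled sample,

$$
\tilde l(\mathbf a)=n_1^{-1}\sum_iK_{h,i}\,[Y_i\,y_i(\mathbf a)-b\{y_i(\mathbf a)\}],\qquad y_i(\mathbf a)=\log\tau+\mathbf a^{\mathrm T}\mathbf r_i+g(Z_i).
$$

The oracle smoother $\tilde m_1(x)$ is the first coordinate of the maximizer. Define

$$
\omega=(1+\tau e^m)^{-1},\qquad \mathcal I=P_1(K_h\mathbf r\mathbf r^{\mathrm T}\omega),\qquad \mathbf S(\omega)=\mathbb P_1(K_h\mathbf r\omega)-\mathbb P_0(K_h\mathbf r\omega e^m).
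$$

**THEOREM 1.** *Under (A1) and (A2), if $h\to0$ and $n_1h\to\infty$, then*

$$
\tilde m_1(x)-m_1(x)=\mathbf e_0^{\mathrm T}\mathcal I^{-1}\mathbf S(\omega)+O_p(h^\beta)+o_p\{(n_1h)^{-1/2}\}.
$$

*The first term on the right, multiplied by $\sqrt{n_1h}/v_n$, converges in law to $N(0,1)$, where*

$$
v_n^2=h\,\mathbf e_0^{\mathrm T}\mathcal I^{-1}P_1(K_h^2\mathbf r\mathbf r^{\mathrm T}\omega)\,\mathcal I^{-1}\mathbf e_0\asymp1 .
$$

The oracle rate is therefore $h_*^\beta$. Our main bandwidth condition allows logarithmic undersmoothing.

**(A3)** $h=O(h_*)$ and $h_*/h=O(\log^{c_h}n_1)$ for some $c_h>0$.

We call $\hat m_1(x)$ *oracally efficient* if, under (A3),

$$
\hat m_1(x)-\tilde m_1(x)=O_p(h^\beta)+o_p\{(n_1h)^{-1/2}\}. \tag{3.1}
$$

With $h\asymp h_*$ this gives the oracle rate. With $h=o(h_*)$ it gives the oracle's centered normal limit, with the same variance.

## 4. Two-step estimators

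Both estimators have the same second step. For a weight function $0<\hat\omega\le1$, let

$$
\mathbf A=\mathbb P_1(K_h\mathbf r\hat\omega),\qquad \tilde\Gamma=\mathbb P_0(K_h\mathbf r\mathbf r^{\mathrm T}\hat\omega e^g).
$$

The first step supplies a substitute $\hat\Gamma$ for the infeasible $\tilde\Gamma$. We then set

$$
\hat m_1(x)=\log(\mathbf e_0^{\mathrm T}\hat\Gamma^{-1}\mathbf A), \tag{4.1}
$$

or $0$ if this is undefined.

### 4.1. The multiresolution estimator

Let $\mathcal S_N$ be the space of additive functions whose components are polynomials of degree at most $\ell$ on each of $N$ equal bins. For an additive $v=v_0+\sum v_\alpha$ with $\int v_\alpha=0$, put

$$
\|v\|_*=\|v\|_2+\max_\alpha\|v_\alpha\|_\infty ,
$$

where $\|\cdot\|_2$ refers to Lebesgue measure. Given $\delta\in(0,1]$, set

$$
J=\lceil4/\delta\rceil,\qquad D=\lceil h_*^{-1/(J+1/2)}\rceil,\qquad N_k=D^{k+1}\quad(1\le k\le J).
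$$

A *batch* consists of $n_1'=\lfloor n_1/\log^2n_1\rfloor$ cases and $n_0'=\lfloor n_0/\log^2n_1\rfloor$ controls. In Steps 1 and 2, every sample mean uses a new batch. The constants $M,c_G,C_G$ are specified in Section A.1.

*Step 1.* Let the pilot $\check m$ minimize

$$
\mathbb P_1\log(1+e^{-v})+\mathbb P_0\log(1+e^{v})\quad\text{over } v\in\mathcal S_{N_1},\ \|v\|_*\le M .
$$

*Step 2.* Keeping $\check m$ fixed, define random splines $U_1,\dots,U_J$ recursively. Put

$$
\mathcal E_k=1+\sum_{j\ge1}\frac1{j!}\sum_{\substack{1\le k_1,\dots,k_j<k\\ k_1+\dots+k_j\le k}}U_{k_1}\cdots U_{k_j}, \tag{4.2}
$$

where every factor is an independent copy computed from new batches. Let $\mathbf B$ be an $L_2$-orthonormal basis of $\mathcal S_{N_k}$, and let

$$
\mathbf b=\mathbb P_1\mathbf B-\mathbb P_0(\mathbf Be^{\check m}\mathcal E_k).
$$

Starting from $\boldsymbol\lambda_0=\mathbf 0$, iterate

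$$
\boldsymbol\lambda_i=\boldsymbol\lambda_{i-1}+C_G^{-1}(\mathbf b-\hat G_i\boldsymbol\lambda_{i-1}),\qquad \hat G_i=\mathbb P_0(\mathbf B\mathbf B^{\mathrm T}e^{\check m}), \tag{4.3}
$$

for $i\le i_*=\lceil2(C_G/c_G)\log n_1\rceil$. Set $U_k=\mathbf B^{\mathrm T}\boldsymbol\lambda_{i_*}$.

*Step 3.* Put $\mathcal E=\mathcal E_J+U_J$, again with independent copies, and $\hat\omega=(1+\tau e^{\check m})^{-1}$. On the unused observations, compute $\mathbf A$ and

$$
\hat\Gamma=\mathbb P_0\Big\{K_h\mathbf r\mathbf r^{\mathrm T}\hat\omega\int_0^1e^{\check m(t,Z)}\mathcal E(t,Z)\,dt\Big\}.
$$

Only $O(\log n_1)$ batches are needed, so a fraction $1-o(1)$ of each sample is left for Step 3. Denote the resulting estimator (4.1) by $\hat m_{\mathrm{MR},1}(x)$.

**THEOREM 2.** *Under (A1)–(A3), if $d\le n_1^{-\delta}\min(n_0h_*,n_1)$, then $\hat m_{\mathrm{MR},1}(x)$ is oracally efficient.*

The constraint $k_1+\dots+k_j\le k$ is what permits more coefficients than events. Fine corrections have small means but may have large variances, and (4.2) retains only the products needed to remove the bias.

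### 4.2. The balancing estimator

Take $\hat\omega=1$ and use all the data. Let $\phi(T)$ be an entry of $K_h\mathbf r\mathbf r^{\mathrm T}$. From the controls we construct a bounded function whose mean over the cases estimates $P_0(\phi e^g)$. Put

$$
\bar c=C_f/c_f,\quad w_\phi=\bar c^2\|\phi\|_1,\quad V=2\bar c(w_\phi^2+\|\phi\|_2^2),\quad \eta=\{d/(n_0V)\}^{1/2}.
$$

Let $\xi(\mathbf x)=\xi_0+d^{-1/2}\sum_\alpha\xi_\alpha(x_\alpha)$, where $\xi_0$ is standard normal and the $\xi_\alpha$ are Brownian motions. Let $s$ be a uniform sign. All are independent, and $\nu$ denotes their joint law. Define

$$
F_\xi=\exp(\xi-\tfrac12\operatorname{Var}\xi),\qquad R_\xi(z)=\tfrac12\eta^2V\int_0^1F_\xi^2(t,z)\,dt.
$$

Starting from $W_0=1$, pass through the controls $\mathbf X_i=(T_i,Z_i)$ and set, with $\operatorname{sgn}0=1$,

$$
\begin{aligned}
w_i(t,z)&=-w_\phi\operatorname{sgn}\int sW_{i-1}(\xi,s)e^{-R_\xi(z)}F_\xi(t,z)\,d\nu,\\
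\Delta_i(F)&=w_i(\mathbf X_i)F(\mathbf X_i)-\phi(T_i)\int_0^1F(t,Z_i)\,dt,\\
W_i&=W_{i-1}\exp\{\eta s\Delta_i(F_\xi)-\tfrac12\eta^2\Delta_i^2(F_\xi)-R_\xi(Z_i)\}.
\end{aligned}\tag{4.4}
$$

The corresponding entry of $\hat\Gamma$ is $\mathbb P_1\bar w$, where $\bar w=n_0^{-1}\sum_i w_i$. Denote the resulting estimator (4.1) by $\hat m_{\mathrm B,1}(x)$.

**THEOREM 3.** *Under (A1) and (A2), suppose that $\tau\to0$, $h\to0$, $n_1h\to\infty$ and $d/(n_0h)\to0$. Then*

$$
\hat m_{\mathrm B,1}(x)-\tilde m_1(x)=O_p\big[h^\beta+\{d/(n_0h)\}^{1/2}\big]+o_p\{(n_1h)^{-1/2}\}.
$$

*In particular, $\hat m_{\mathrm B,1}(x)$ is oracally efficient if $d=o(n_0/n_1)$.*

## 5. The critical dimension

Call an error $\epsilon_n$ *unavoidable* if

$$
\liminf\ \inf_{\hat\mu}\ \sup_{\mathcal P}\ \mathrm P\{|\hat\mu-m_1(x)|\ge\epsilon_n\}\ge1/4,
$$

where the infimum is over all estimators. Throughout, $\delta\in(0,1]$ is fixed.

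**THEOREM 4.** *If $n_0h_*\le n_1$ and $d\ge n_1^\delta n_0h_*$, then the error $n_1^{\delta/6}h_*^\beta$ is unavoidable over $\mathcal P$.*

**THEOREM 5.** *Let $d\ge n_1^{1+\delta}$. For some $c_1>0$, the error*

$$
c_1\min\big[1,\ \{\min(n_1,n_0/d)\}^{-\beta/(2\beta+1)}\big]
$$

*is unavoidable over $\mathcal P$. If $n_0/d\to\infty$, then $\hat m_{\mathrm B,1}(x)$ attains this rate with $h=\{\min(n_1,n_0/d)\}^{-1/(2\beta+1)}$.*

Since $n_0/n_1\le n_0h_*$, the median (1.2) can be written in two ways:

$$
d^*=\max\{\min(n_0h_*,n_1),\,n_0/n_1\}=\min\{n_0h_*,\,\max(n_1,n_0/n_1)\}.
$$

Theorems 2 and 3 apply to the first form. For the second, use Theorem 4 when $n_0h_*\le n_1$ and Theorem 5 otherwise. This gives the main result.

**THEOREM 6.** *Consider the class $\mathcal P$ defined by (A1) and (A2), with $\beta\ge1$ and $n_0\ge n_1$.*

*(i) If $d\le n_1^{-\delta}d^*$, an oracally efficient estimator of $m_1(x)$ exists.*

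*(ii) If $d\ge n_1^{\delta}d^*$, the error $n_1^{\delta/6}h_*^\beta$ is unavoidable. In particular, no estimator attains the oracle rate.*

## 6. Implementation and examples

The multiresolution estimator needs one convex minimization, matrix-vector products and univariate integrals. Its cost is polynomial for fixed $\delta$, although the constants grow quickly as $\delta$ decreases. We make no claim about its finite-sample performance.

The balancing estimator involves high-dimensional integrals. The next result is evidence that this difficulty is intrinsic. It concerns the statistical query model of Kearns (1998), rather than all polynomial-time algorithms.

**PROPOSITION 1.** *Let $d\ge n_1^{1+\delta}$ and $A>0$. Suppose an estimator sees all cases, but learns about $P_0$ only through at most $d^A$ adaptively chosen means $P_0\varphi$, $|\varphi|\le1$, each reported with an adversarial error of at most $d^{-A}$. For such estimators a positive constant error is unavoidable over $\mathcal P$.*

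As an example, take $\beta=2$ and $n_0=n_1^{a}$.

| Range | Critical dimension | Estimator |
|---|---|---|
| $1\le a\le6/5$ | $n_1^{a-1/5}$ | multiresolution |
| $6/5\le a\le2$ | $n_1$ | multiresolution |
| $a\ge2$ | $n_1^{a-1}$ | balancing |

For a balanced sample of size $n$, the critical dimension is of order $n^{4/5}$. The insolvency data of Liu, Yang and Härdle (2013) have $\log n_0/\log n_1\approx1.42$, which lies in the middle range.

## APPENDIX

### A.1. Preliminaries

Constants $c,C$ do not depend on $n_0,n_1,d$. For a function $\varphi$ on $[0,1]^d$, define

$$
[\varphi]_q=\max_\alpha\ \operatorname*{ess\,sup}_{x_\alpha}\Big(\int|\varphi(\mathbf x)|^q\,d\mathbf x_{-\alpha}\Big)^{1/q}.
$$

These norms dominate $\|\varphi\|_q$ and satisfy Hölder's inequality.

**LEMMA A.1.** *Let $v$ and $\kappa$ be additive, with $\kappa$ real, and let $q\ge2$.*

*(i) $[v]_q\le C_q\|v\|_*$, even if $v$ takes values in a Hilbert space. If $v$ is real and $\|v\|_*\le M$, then $[e^{|v|}]_q\le C_{q,M}$.*

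*(ii) $\|\kappa\varphi\|_2\le C\|\kappa\|_2[\varphi]_4$ for every $\varphi$.*

*(iii) If $v$ is real and $\|v\|_*\le M$, then $\int\kappa^2e^{-|v|}\ge c_M\|\kappa\|_2^2$.*

*Proof.* Under Lebesgue measure the centered components are independent. Rosenthal's inequality, valid in Hilbert spaces (Pinelis, 1994), states that

$$
\mathrm E\Big|\sum v_\alpha\Big|^q\le C_q\Big\{\Big(\sum\mathrm E|v_\alpha|^2\Big)^{q/2}+\sum\mathrm E|v_\alpha|^q\Big\}.
$$

The right side is at most $2C_q\|v\|_*^q$. Also $\mathrm Ee^{\pm qv_\alpha}\le\exp(q^2e^{qM}\|v_\alpha\|_2^2)$. Applying these bounds with one coordinate fixed gives (i).

Next write $\kappa^2=\sum_{\alpha\ge1}\kappa_\alpha^2+\kappa^\circ$. The terms $\kappa_0^2$, $2\kappa_0\kappa_\alpha$ and $2\kappa_\alpha\kappa_{\alpha'}$ of $\kappa^\circ$ are orthogonal, so $\|\kappa^\circ\|_2\le C\|\kappa\|_2^2$. Hence

$$
\int\kappa^2\varphi^2\le\|\kappa\|_2^2[\varphi]_2^2+C\|\kappa\|_2^2\|\varphi\|_4^2,
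$$

which gives (ii). Finally, (iii) follows from (i), (ii) and $\|\kappa\|_2^4\le\int\kappa^2e^{-|v|}\int\kappa^2e^{|v|}$. □

By (A1), $\|m-\int m\|_*\le C$. Since $\int fe^m=1$, part (i) and Jensen's inequality give $|\int m|\le C$. Binwise Taylor expansion gives $\bar m_N\in\mathcal S_N$ with

$$
\|m-\bar m_N\|_*\le CN^{-\beta}. \tag{A.1}
$$

Fix $M$ so that $\|m\|_*,\|\bar m_N\|_*\le M$ for all $N$, throughout $\mathcal P$. Equivalence of norms on polynomials gives

$$
\|v\|_*\le C\sqrt N\|v\|_2\quad(v\in\mathcal S_N),\qquad \sup_{\mathbf x}|\mathbf B(\mathbf x)|^2\le CdN. \tag{A.2}
$$

Let $\varpi=fe^{\check m}$. By Lemma A.1, the spectrum of $G=\int\mathbf B\mathbf B^{\mathrm T}\varpi$ lies in a fixed interval $[c_G,C_G]\subset(0,\infty)$.

**LEMMA A.2.** *The $L_2(\varpi)$ projection $\Pi_N$ onto $\mathcal S_N$ satisfies $\|\Pi_N\varphi\|_*\le C[\varphi]_4$.*

*Proof.* Let $v=\Pi_N\varphi$. Then $\|v\|_2\le C\|\varphi\|_{L_2(\varpi)}\le C[\varphi]_4$. Let $w$ be the restriction of $v_\alpha$ to one bin. Since $w\in\mathcal S_N$,

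$$
\int w^2\varpi=\int w\{\varphi-(v-v_\alpha)\}\varpi .
$$

The marginals of $\varpi$ are bounded below, by Jensen's inequality and Lemma A.1(i). So the left side is at least $c\|w\|_\infty\|w\|_1$. By the Cauchy–Schwarz inequality in $\mathbf x_{-\alpha}$, the right side is at most $C\|w\|_1([\varphi]_2+\|v\|_2)$. □

### A.2. Oracle smoothers and the second step

**Proof of Theorem 1.** Since $e^{-|m|}/2\le\omega e^m\le e^m$, the spectrum of $\mathcal I$ is bounded away from $0$ and $\infty$. The same holds for $v_n^2$.

At the true log-odds $\log\tau+m$, we have $1-b'=\omega$, $b'=\tau e^m\omega$ and $b''=\tau e^m\omega^2$. Both $\log b'$ and $\log b''$ are 1-Lipschitz. At the Taylor vector $\mathbf a^0$ of $m_1$, the gradient of $\tilde l$ is therefore $\mathbf S(\omega)+O_p(h^\beta)$. Uniformly on any shrinking neighborhood of $\mathbf a^0$, the negative Hessian is

$$
\mathbb P_1(K_h\mathbf r\mathbf r^{\mathrm T}\tau e^m\omega^2)+\mathbb P_0(K_h\mathbf r\mathbf r^{\mathrm T}e^m\omega^2)+o_p(1)=\mathcal I+o_p(1).
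$$

The vector $\mathbf S(\omega)$ is centered, with covariance $n_1^{-1}\{P_1(K_h^2\mathbf r\mathbf r^{\mathrm T}\omega)+O(1)\}$. Concavity now gives the expansion. The Lyapunov ratio of third moments is $O\{(n_1h)^{-1/2}\}$ by Lemma A.1(i), which gives normality. □

**LEMMA A.3.** *Let $h\to0$ and $n_1h\to\infty$. Suppose that the second step uses a fraction $1-o(1)$ of each sample, independent of $\hat\omega$. If $[\hat\omega-\omega]_4=o_p(1)$ and $\hat\Gamma-\tilde\Gamma=O_p(\epsilon_n)$ with $\epsilon_n\to0$, then*

$$
\hat m_1(x)-\tilde m_1(x)=O_p(h^\beta+\epsilon_n)+o_p\{(n_1h)^{-1/2}\}.
$$

*Proof.* Let $\boldsymbol\vartheta$ be the Taylor vector of $e^{m_1}$, so that $e^{m_1}=\boldsymbol\vartheta^{\mathrm T}\mathbf r+O(h^\beta)$ on the window. Then

$$
\mathbf A-\hat\Gamma\boldsymbol\vartheta=\mathbf S(\hat\omega)+O_p(h^\beta+\epsilon_n),\qquad \hat\Gamma=e^{-m_1(x)}\mathcal I+o_p(1).
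$$

Given $\hat\omega$, the difference $\mathbf S(\hat\omega)-\mathbf S(\omega)$ is centered with variance at most $C[\hat\omega-\omega]_4^2/(n_1h)$. Restoring the omitted observations changes $\mathbf S(\omega)$ by $o_p\{(n_1h)^{-1/2}\}$. Expand the logarithm in (4.1) around $\mathbf e_0^{\mathrm T}\boldsymbol\vartheta=e^{m_1(x)}$ and compare with Theorem 1. □

### A.3. The multiresolution estimator

In this subsection, $\lesssim$ hides constants and powers of $\log n_1$. Put

$$
\varepsilon=D^{-\beta},\qquad \sigma^2=D^{-2}\min(1,n_0h_*/n_1).
$$

The choice of $J$ gives $D^{J+1/2}\asymp h_*^{-1}$ and, for large $n_1$, $D^{8\beta+3}\le n_1^\delta$. Using $n_1h_*^2\ge n_1^{1/3}$ and the condition of Theorem 2, we obtain

$$
\frac{dD}{n_1}+\frac{N_J}{n_1}\lesssim\sigma^2,\qquad \frac{dN_J}{n_0'}\to0,\qquad \frac{\sigma^2N_J}{n_0}\lesssim\frac1{Dn_1},\qquad \frac{dN_1}{n_1'}\le\varepsilon^8. \tag{A.3}
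$$

**LEMMA A.4.** $\|\check m-m\|_*=O_p(\varepsilon)$.

*Proof.* The integrand of the population criterion in Step 1 is minimized at $v=m$ and has second derivative $f(1+e^m)b''(v)$. By Lemma A.1, the excess risk is comparable to $\|v-m\|_2^2$ on $\{\|v\|_*\le M\}$.

The losses are 1-Lipschitz. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected uniform error of the criterion by $C(dN_1/n_1')^{1/2}\le C\varepsilon^4$. With (A.1), this gives $\|\check m-\bar m_{N_1}\|_2=O_p(\varepsilon^2)$. Now apply (A.2) and $\sqrt{N_1}\,\varepsilon\le1$. □

From now on we condition on a pilot for which $u=m-\check m$ satisfies $\|u\|_*\le\varepsilon\log n_1$. This event has probability tending to one. Write $u_k=\mathrm EU_k$ and $E_k=\mathrm E\mathcal E_k$. By independence, $E_k$ is (4.2) with each $U_j$ replaced by $u_j$.

**LEMMA A.5.** *For $k\le J$ and each fixed $q$,*

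$$
\|u_k\|_*\lesssim\varepsilon^k,\qquad [e^u-E_k-u_k]_q\lesssim\varepsilon^{k+1}.
$$

*Proof.* Let $e_k=u-\sum_{j<k}u_j$. Suppose inductively that $\|u_j\|_*\lesssim\varepsilon^j$ for $j<k$ and $\|e_k\|_*\lesssim\varepsilon^k$. This holds for $k=1$.

Expand $e^u$ to order $k$, with remainder at most $|u|^{k+1}e^{|u|}$, and substitute $u=u_1+\dots+u_{k-1}+e_k$. Give $u_j$ weight $j$ and $e_k$ weight $k$. The monomials of weight at most $k$ sum to $E_k+e_k$. Lemma A.1(i) and Hölder's inequality bound all the others, so

$$
[e^u-E_k-e_k]_q\lesssim\varepsilon^{k+1}. \tag{A.4}
$$

Put $G_1=I-G/C_G$. Since the batches in (4.3) are new,

$$
\mathrm E\boldsymbol\lambda_{i_*}=(I-G_1^{i_*})G^{-1}\mathrm E\mathbf b,\qquad \mathrm E\mathbf b=\int\mathbf B(e^u-E_k)\varpi,\qquad \|G_1^{i_*}\|\le n_1^{-2}.
$$

Thus $u_k$ differs from $\Pi_{N_k}(e^u-E_k)$ by $O(n_1^{-1})=O(\varepsilon^{J+1})$ in $\|\cdot\|_*$. The spline spaces are nested, so

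$$
(I-\Pi_{N_k})e_k=(I-\Pi_{N_k})(m-\bar m_{N_k}).
$$

Lemma A.2, (A.1) and (A.4) now give $\|e_k-u_k\|_*\lesssim\varepsilon^{k+1}$. This closes the induction and proves both claims. □

For a random function $F$, let $\operatorname{sd}F$ be its pointwise standard deviation. Let $\Sigma_k$ be the covariance matrix of the coefficients of $U_k$.

**LEMMA A.6.** *For $k\le J$,*

$$
\operatorname{tr}\Sigma_k\lesssim\sigma^2D^k,\qquad \|\Sigma_k\|\lesssim D^k/n_1. \tag{A.5}
$$

*If $F=U_{k_1}\cdots U_{k_j}$ has independent factors and $\sum k_i\le k$, then*

$$
[\operatorname{sd}F]_q^2\lesssim\sigma^2D^k,\qquad \operatorname{Var}\int\kappa\varphi F\lesssim\|\kappa\|_2^2[\varphi]_8^2\,D^k/n_1 \tag{A.6}
$$

*for all nonrandom $\varphi$ and additive $\kappa$.*

*Proof.* We first deduce (A.6) from (A.5) for the factors of $F$. Regard $U_j-u_j$ as an additive function with values in the Hilbert space of square-integrable random variables. Evaluation of one component at a point is a linear functional of norm at most $C\sqrt{N_j}$. By Lemma A.1(i) and (A.3),

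$$
[\operatorname{sd}U_j]_q^2\le C_q(\operatorname{tr}\Sigma_j+N_j\|\Sigma_j\|)\lesssim\sigma^2D^j .
$$

In particular, $[(\mathrm EU_j^2)^{1/2}]_q^2\lesssim D^j$. Now write

$$
F-\mathrm EF=\sum_i(U_{k_i}-u_{k_i})F_i,\qquad F_i=\prod_{i'<i}u_{k_{i'}}\prod_{i'>i}U_{k_{i'}}.
$$

Independence and Hölder's inequality give the first bound in (A.6). For the second, condition on $F_i$. The $i$-th term then has second moment at most $\|\Sigma_{k_i}\|\,\|\kappa\varphi(\mathrm EF_i^2)^{1/2}\|_2^2$, and Lemma A.1(ii) applies.

We prove (A.5) by induction. The factors of $\mathcal E_k$ have indices below $k$, so (A.6) holds for $\mathcal E_k$. Split the variance of $\mathbf b$ into the contributions of its two sample means and of $\mathcal E_k$. For a unit vector $\mathbf e$, with $\kappa=\mathbf e^{\mathrm T}\mathbf B$,

$$
\operatorname{Var}(\mathbf e^{\mathrm T}\mathbf b)\le\frac{P_1\kappa^2}{n_1'}+\frac{P_0(\kappa^2e^{2\check m}\mathrm E\mathcal E_k^2)}{n_0'}+\operatorname{Var}\int\kappa\varpi\mathcal E_k\lesssim\frac{D^k}{n_1}.
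$$

By (A.2), Bessel's inequality and (A.3),

$$
\operatorname{tr}\operatorname{Cov}\mathbf b\lesssim\frac{dN_k}{n_1}+\frac{dN_k}{n_0}(1+\sigma^2D^k)+\|\varpi\operatorname{sd}\mathcal E_k\|_2^2\lesssim\sigma^2D^k.
$$

Also $|\mathrm E\mathbf b|\lesssim\varepsilon^k$ by Lemma A.5.

It remains to control the noise of the Gram matrices. Solving (4.3) gives

$$
\boldsymbol\lambda_i=(I-G_1^i)G^{-1}\mathbf b-C_G^{-1}\sum_{j\le i}G_1^{i-j}\boldsymbol\zeta_j,\qquad \boldsymbol\zeta_j=(\hat G_j-G)\boldsymbol\lambda_{j-1}.
$$

Given $\mathbf b$, the $\boldsymbol\zeta_j$ are martingale differences. By (A.2) and Lemma A.1,

$$
\mathrm E|\boldsymbol\zeta_j|^2\le\frac{CdN_k}{n_0'}\mathrm E|\boldsymbol\lambda_{j-1}|^2,\qquad \|\operatorname{Cov}\boldsymbol\zeta_j\|\le\frac{CN_k}{n_0'}\mathrm E|\boldsymbol\lambda_{j-1}|^2 .
$$

The second bound uses $[\kappa e^{\check m}]_4\le C\sqrt{N_k}$. Since $\|G_1\|\le1-c_G/C_G$ and $dN_k/n_0'\to0$,

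$$
\max_i\mathrm E|\boldsymbol\lambda_i|^2\le C\,\mathrm E|\mathbf b|^2\lesssim\varepsilon^{2k}+\sigma^2D^k.
$$

By (A.3), the martingale part therefore contributes

$$
\frac{dN_k}{n_0}(\varepsilon^{2k}+\sigma^2D^k)\lesssim\sigma^2D^k,\qquad \frac{N_k}{n_0}(\varepsilon^{2k}+\sigma^2D^k)\lesssim\frac{D^k}{n_1}
$$

to the trace and the norm of $\Sigma_k$, respectively. □

**Proof of Theorem 2.** Let $\phi$ be an entry of $K_h\mathbf r\mathbf r^{\mathrm T}$. By (2.1), the corresponding entry of $\hat\Gamma-\tilde\Gamma$ is $\mathbb P_0(\phi\hat\omega H)$, where $H(z)=\int e^{\check m}(\mathcal E-e^u)\,dt$. Its mean given $\mathcal E$ is $\int\varphi(\mathcal E-e^u)$, with

$$
\varphi(t,z)=e^{\check m(t,z)}\int\phi(t')\hat\omega(t',z)f(t',z)\,dt',\qquad |\varphi|\le Ce^{\check m}.
$$

Its variance given $\mathcal E$ is at most $C\|H\|_2^2/(n_0h)$. By Lemmas A.5 and A.6, (A.3) and (A3),

$$
\mathrm E\{\mathbb P_0(\phi\hat\omega H)\}^2\lesssim\varepsilon^{2J+2}+\frac{D^J}{n_1}+\frac{\varepsilon^{2J+2}+\sigma^2D^J}{n_0h}\lesssim\frac{D^{-1/2}}{n_1h}.
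$$

As $D$ is a positive power of $n_1$, we get $\hat\Gamma-\tilde\Gamma=o_p\{(n_1h)^{-1/2}\}$. Finally $|\hat\omega-\omega|\le|u|$, so Lemma A.3 applies. □

### A.4. The balancing estimator

**Proof of Theorem 3.** The conditional density $f(t|z)$ lies in $[1/\bar c,\bar c]$. Let $\mathrm E_i$ denote expectation given $Z_i$ and the first $i-1$ controls, and put $\bar\phi(z)=\int\phi(t)f(t|z)\,dt$. Then

$$
\mathrm E_i\Delta_i(F)=\int F(t,Z_i)\{w_i(t,Z_i)f(t|Z_i)-\bar\phi(Z_i)\}\,dt,\qquad \mathrm E_i\Delta_i^2(F)\le V\int F^2(t,Z_i)\,dt.
$$

By the choice of $w_\phi$, the expression in braces is zero or has the sign of $w_i$.

The inequalities $e^{y-y^2/2}\le1+y+y^2/2$ and $(1+R)e^{-R}\le1$ give

$$
\mathrm E_iW_i\le W_{i-1}+\eta sW_{i-1}e^{-R_\xi(Z_i)}\mathrm E_i\Delta_i(F_\xi).
$$

The $\nu$-integral of the last term is nonpositive, by the definition of $w_i$. Fubini's theorem applies because $W_i\le e^{i/2}$. Hence $\mathrm E\log\int W_{n_0}\,d\nu\le0$.

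Let $\nu'$ shift $\xi_0$ by $m(\mathbf 0)$, shift each $\xi_\alpha$ by $\sqrt d\{m_\alpha-m_\alpha(0)\}$, and fix the sign $s$. By (A1), $|m(\mathbf 0)|\le C\sqrt d$. The Cameron–Martin formula gives

$$
\mathrm{KL}(\nu',\nu)=\log2+\tfrac12\Big\{m(\mathbf 0)^2+d\sum_\alpha\|m_\alpha'\|_2^2\Big\}\le Cd.
$$

Moreover $\int F_\xi\,d\nu'=e^m$ and $\int F_\xi^2\,d\nu'\le e^{2m+2}$. Apply the inequality

$$
\int\log W_{n_0}\,d\nu'\le\log\int W_{n_0}\,d\nu+\mathrm{KL}(\nu',\nu)
$$

with $s$ the sign of $\sum_i\Delta_i(e^m)$. Taking expectations yields

$$
\eta\,\mathrm E\Big|\sum_i\Delta_i(e^m)\Big|\le Cd+C\eta^2n_0V\le Cd .
$$

By (2.1), the mean of $\Delta_i(e^m)$ given the earlier controls is $P_1w_i-P_0(\phi e^g)$. Its variance is at most $CV$. Since $V\le C/h$,

$$
\mathrm E|P_1\bar w-P_0(\phi e^g)|\le C(dV/n_0)^{1/2}\le C\{d/(n_0h)\}^{1/2}.
$$

The function $\bar w$ is bounded and independent of the cases, and $\tilde\Gamma$ is within $O_p\{(n_0h)^{-1/2}\}$ of its mean. Thus

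$$
\hat\Gamma-\tilde\Gamma=O_p\big[n_1^{-1/2}+\{d/(n_0h)\}^{1/2}\big].
$$

As $|1-\omega|\le\tau e^m$, Lemma A.3 completes the proof. □

### A.5. Lower bounds

We use Le Cam's two-prior bound. Suppose $m_1(x)$ is constant under each of two priors on $\mathcal P$, the two values differ by at least $2\epsilon_n$, and the laws of the data are within total variation $1/2$. Then $\epsilon_n$ is unavoidable.

Let $\psi_0$ be smooth and supported in $(-1/4,1/4)$, with $0\le\psi_0\le\psi_0(0)=1$. For $h\le h_0=\min(x,1-x)$, put

$$
\psi_h(t)=\psi_0\{(t-x)/h\}-\psi_0\{(t-x)/h-1/2\}.
$$

Under Lebesgue measure, $\psi_h$ has a symmetric distribution.

**Proof of Theorem 4.** Put $n=n_0+n_1$, $L_n=\log n_1$, $\delta_1=\delta/(2\beta+3)$, $h=h_*n_1^{\delta_1}$ and $N=\lceil1/h\rceil$. For $d'=\lceil n_1^\delta n_0h_*\rceil-1$ coordinates of $z$, collect the functions

$$
\sqrt2\cos(2\pi jz_\alpha),\quad\sqrt2\sin(2\pi jz_\alpha),\qquad j=1,3,\dots,2N-1,
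$$

in a vector $\mathbf u(z)$ of dimension $p=2Nd'\asymp nn_1^{\delta-\delta_1}$. Its entries are orthonormal, $|\mathbf u|^2=p$, and its Lebesgue distribution is symmetric.

Let $\|\gamma\|_\circ^2$ be the sum of the squared sup norms of the components of $\gamma^{\mathrm T}\mathbf u$. Then $\|\gamma\|_\circ^2\le2N|\gamma|^2$. Set

$$
\mathcal G=\{\|\gamma\|_\circ\le L_n\},\qquad \chi=L_n^{-2}\psi_h,\qquad a_1=L_n^{-2}h^\beta.
$$

For $a\in\{0,a_1\}$ and $\gamma\in\mathcal G$, take the control and case densities

$$
f=\mathcal Z_0(\gamma)^{-1}e^{\chi\gamma^{\mathrm T}\mathbf u},\qquad f_1=\mathcal Z_{1,a}(\gamma)^{-1}e^{\chi\gamma^{\mathrm T}\mathbf u+a\gamma^{\mathrm T}\mathbf u-a\chi}.
$$

*Membership and separation.* Bernstein's inequality for trigonometric polynomials gives $\sum\|m_\alpha\|_{C^\beta}^2\le Ca^2N^{2\beta}L_n^2\to0$, so (A1) holds. The two values of $m_1(x)$ differ by $\{1+o(1)\}L_n^{-4}h^\beta$. This eventually exceeds $2n_1^{\delta/6}h_*^\beta$, since $\beta\delta_1\ge\delta/5$.

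To enforce (A2), truncate $\chi\gamma^{\mathrm T}\mathbf u$ at a small constant in both densities and renormalize. This changes $m$ only by a constant. By Hoeffding's inequality, it changes each density by at most $Ce^{-cL_n^2}$ in $L_1$. Since $n\le2n_1^{4/3}$, we may calculate with the untruncated densities.

*The likelihood ratio.* Under hypothesis $a$, use the prior density proportional to

$$
1_{\mathcal G}(\gamma)\,\mathcal Z_0(\gamma)^{n_0}\mathcal Z_{1,a}(\gamma)^{n_1}e^{-p|\gamma|^2/2}.
$$

With $\mathbf s_a=\sum_i(\chi_i+aY_i)\mathbf u_i$, the density of the data is proportional to

$$
\exp\Big(\frac{|\mathbf s_a|^2}{2p}-a\sum_iY_i\chi_i\Big)\,\pi_a,
$$

where $\pi_a$ is the $N(\mathbf s_a/p,I/p)$ probability of $\mathcal G$. Because $|\mathbf u_i|^2=p$, the random diagonal terms cancel in the likelihood ratio. That ratio is a constant times $e^{\mathcal W}\pi_{a_1}/\pi_0$, where

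$$
\mathcal W=\frac{a_1}p\sum_{i\ne j}Y_i\,\chi_j^+\,\mathbf u_i^{\mathrm T}\mathbf u_j,\qquad \chi_j^+=\chi_j+a_1Y_j/2.
$$

*Moment bounds.* The following hold under either hypothesis, uniformly in $\gamma\in\mathcal G$. By Lemma A.1, $T$ has a bounded density and $\mathrm E(\mathbf u\mathbf u^{\mathrm T}\mid T)\le CI$. Hence

$$
|\mathrm E\chi_j^+\mathbf u_j|\le Ch,\qquad \mathrm E(\chi_j^+)^2\mathbf u_j\mathbf u_j^{\mathrm T}\le ChI.
$$

By symmetry $P_0\mathbf u=\mathbf 0$, so Bessel's inequality gives $|P_1\mathbf u|\le\|f_1-f\|_2\le Ca_1L_n$. Decomposing $\mathcal W$ into its mean, its two linear parts and its degenerate part gives

$$
\mathrm E\mathcal W^2\le\frac{Ca_1^2}{p^2}\big(n_1^2n^2a_1^2L_n^2h^2+n_1n^2h^2+n_1^2na_1^2L_n^2h+n_1nph\big).
$$

With $\varrho=n_1a_1^2hn/p\le Cn_1^{-\delta_1}$, this is at most $C(L_n^2\varrho^2+\varrho)\to0$.

The same bounds give $\mathrm E|\mathbf s_a|^2\le Cnph$ for both values of $a$. So $\|\mathbf s_a/p\|_\circ^2=O_p(n/p)=o_p(1)$. For $\gamma\sim N(\mathbf 0,I/p)$, we have $\mathrm E\|\gamma\|_\circ^2\le C\log N$, since each sup norm is comparable to a maximum over $CN$ grid points. Therefore $\pi_0,\pi_{a_1}\to1$ in probability.

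The likelihood ratio is thus a constant times $1+o(1)$ on an event whose probability tends to one under both laws. The constant must tend to one, and the total variation distance tends to zero. □

Theorem 5 needs a function that behaves like $0$ under one normal law and like $1$ under another.

**LEMMA A.7.** *Fix $a>0$ and an integer $k\ge2$. There is a real finite sum $\Psi(y)=\sum_lc_le^{\mathrm i\theta_ly}$, with $\theta_l\in[-1,1]$, having the following property. If $H$ is analytic on $|\theta|\le R$, where $R\ge2$, then*

$$
\Big|\sum_lc_le^{-\theta_l^2/2}H(\theta_l)\Big|+\Big|\sum_lc_le^{\mathrm ia\theta_l-\theta_l^2/2}H(\theta_l)-H(0)\Big|\le CR^{-k}\sup_{|\theta|\le R}|H(\theta)|.
$$

*Proof.* The $2k$ functions $\theta^j$ and $\theta^je^{\mathrm ia\theta}$, $0\le j<k$, are linearly independent on $[-1,1]$. Choose $2k$ points at which their evaluation matrix is nonsingular. Then choose the $c_l$ so that the left side vanishes for all polynomials of degree below $k$. Replacing $(c_l,\theta_l)$ by $(\bar c_l,-\theta_l)$ preserves these equations, and averaging the two solutions makes $\Psi$ real. Cauchy's estimates bound the Taylor remainder of $H$. □

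**Proof of Theorem 5.** The upper bound follows from Theorems 1 and 3. For the lower bound, let $\chi=\epsilon h^\beta\psi_h$, with $\epsilon$ a small constant.

First take $h=h_*$, $f=1$ and $g=0$, and compare $e^{m_1}=1$ with $e^{m_1}=1-\chi$. The chi-square divergence is $(1+\|\chi\|_2^2)^{n_1}-1\le e^{C\epsilon^2}-1$. So a constant multiple of $h_*^\beta$ is unavoidable.

It remains to show that a multiple of $h^\beta$ is unavoidable for $h=\min\{h_0,(d/n_0)^{1/(2\beta+1)}\}$. Put

$$
p=d-1,\qquad \delta_2=\delta/(1+\delta),\qquad \rho=p^{-\delta_2/8},\qquad k=\lceil16/\delta_2\rceil.
$$

Then $n_1/p\le C\rho^8$, $\rho^k\le p^{-2}$ and $n_0\|\chi\|_2^2\le C\epsilon^2p$.

*Step 1: the hypotheses.* Now let $\mathbf u=\sqrt3(2z-\mathbf 1)$. Under Lebesgue measure its coordinates have cumulant function $\Lambda(y)=y^2/2+O(|y|^4)$, analytic for complex $|y|\le1$. Fix a small $a\in(0,1]$, and let

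$$
q_\gamma(z)=\exp\Big\{a\gamma^{\mathrm T}\mathbf u-\sum_\alpha\Lambda(a\gamma_\alpha)\Big\},\qquad \mathcal G=\Big\{\big||\gamma|^2-1\big|\le\rho^2,\ \sum_\alpha\gamma_\alpha^4\le\rho^8\Big\}.
$$

Under the null, controls are uniform and cases have density $q_\gamma$. Under the alternative, with $\Psi$ from Lemma A.7, the control and case densities are

$$
f_\gamma\propto1+\frac{\chi(t)}{1-\chi(t)}\Psi(\gamma^{\mathrm T}\mathbf u),\qquad q_\gamma(z)\big[1+\chi(t)\{\Psi(\gamma^{\mathrm T}\mathbf u)-1\}\big].
$$

Their ratio is proportional to $\{1-\chi(t)\}q_\gamma(z)$, so the model is additive with $e^{m_1}=1-\chi$. If $a$ and then $\epsilon$ are small, both hypotheses lie in $\mathcal P$ for $\gamma\in\mathcal G$. Their values of $m_1(x)$ differ by at least $\epsilon h^\beta$.

Under both, use the prior density proportional to

$$
1_{\mathcal G}(\gamma)\exp\Big\{n_1\sum_\alpha\Lambda(a\gamma_\alpha)-p|\gamma|^2/2\Big\}.
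$$

Let $\mathbf U$ be the $n_1\times p$ matrix whose rows are the case vectors $\mathbf u_j$, and let $\mathbf s=\sum_j\mathbf u_j$. Since $\int\chi=0$, the law of $(\gamma,\mathbf U)$ is the same under both hypotheses. Given $\mathbf U$, the law of $\gamma$ is $N(a\mathbf s/p,I/p)$ conditioned on $\mathcal G$.

*Step 2: the case design.* Uniformly in $\gamma\in\mathcal G$, with probability tending to one,

$$
\|\mathbf U\mathbf U^{\mathrm T}/p-I\|\le\rho^3,\qquad \max_j|\mathbf u_j^{\mathrm T}\mathbf s/p-1|\le\rho. \tag{A.7}
$$

Indeed, given $\gamma$, the entries of $\mathbf U$ are independent and bounded, with column variances $1+O(\rho^4)$. Each row has a mean vector of bounded length. After centering and standardizing, the singular values are $\sqrt p+O_p(\sqrt{n_1})$ (Vershynin, 2018, Theorem 4.6.1). The matrix of means has norm $O(\sqrt{n_1})$. This proves the first bound.

That bound gives $|\mathbf s|,\,|\mathbf s-\mathbf u_j|\le2\sqrt{pn_1}$. Hoeffding's inequality, conditional on $\mathbf s-\mathbf u_j$, then gives

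$$
\max_j|\mathbf u_j^{\mathrm T}(\mathbf s-\mathbf u_j)|=O_p(\sqrt{pn_1\log p}),
$$

which proves the second.

On (A.7), $|\mathbf s|/p\le C\rho^4$, so $N(a\mathbf s/p,I/p)$ gives $\mathcal G$ probability $1-o(1)$. At a cost of $o(1)$ in total variation, we may therefore take $\gamma$ to be exactly Gaussian given $\mathbf U$.

*Step 3: the cases.* Given $\mathbf U$ satisfying (A.7), we can represent

$$
\mathbf U\gamma=a\mathbf 1+\mathbf v+(1-\rho^3)^{1/2}\mathbf n,
$$

where $\mathbf n$ is standard normal and $\mathbf v$ is an independent Gaussian vector. Each $v_j$ has mean at most $\rho$ in absolute value and variance at most $2\rho^3$. So $\max_j|v_j|\le2\rho$ with probability $1-o(1)$.

On this event, apply Lemma A.7 with $H(\theta)=\exp(\mathrm i\theta v_j+\rho^3\theta^2/2)$ and $R=1/\rho$. It gives

$$
\mathrm E\{\Psi(\gamma^{\mathrm T}\mathbf u_j)\mid\mathbf U,\mathbf v\}=1+O(\rho^k).
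$$

Given $(\mathbf U,\mathbf v)$, the case values $T_j$ are thus independent with densities $1+O(\rho^k)$. Under the null they are uniform. Since $n_1\rho^k\to0$, the two laws of the case sample are within $o(1)$ in total variation.

*Step 4: the controls.* For $\gamma,\gamma'\in\mathcal G$ and real $|\theta'|\le1$, consider

$$
H(\theta)=e^{\theta^2/2}\int\exp(\mathrm i\theta\gamma^{\mathrm T}\mathbf u+\mathrm i\theta'\gamma'^{\mathrm T}\mathbf u)\,dz .
$$

For $|\theta|\le R=\{2(\rho+|\gamma^{\mathrm T}\gamma'|)\}^{-1}$,

$$
\log H(\theta)=\tfrac12\theta^2(1-|\gamma|^2)-\theta\theta'\gamma^{\mathrm T}\gamma'-\tfrac12\theta'^2|\gamma'|^2+O\{(R^4+1)\rho^8\}=O(1).
$$

Apply Lemma A.7 and sum over the frequencies $\theta'$ of $\Psi$. This gives

$$
\Big|\int\Psi(\gamma^{\mathrm T}\mathbf u)\Psi(\gamma'^{\mathrm T}\mathbf u)\,dz\Big|\le C(\rho+|\gamma^{\mathrm T}\gamma'|)^k,
$$

a bound that is trivial when $R<2$. Taking $\theta'=0$ and $R=1/(2\rho)$ gives $|\int\Psi(\gamma^{\mathrm T}\mathbf u)\,dz|\le C\rho^k$. Since $\int\chi/(1-\chi)=\int\chi^2/(1-\chi)$, it follows that

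$$
\Big|\int f_\gamma f_{\gamma'}-1\Big|\le C\|\chi\|_2^2(\rho+|\gamma^{\mathrm T}\gamma'|)^k. \tag{A.8}
$$

Let $\mathcal A$ be the $\sigma$-field generated by the case sample and $\mathbf U\gamma$. The $T_j$ depend on $\gamma$ only through $\mathbf U\gamma$, and $\mathbf s$ lies in the row space of $\mathbf U$. So given $\mathcal A$, we have $\gamma=\gamma_0+\gamma_\perp$, where $\gamma_0$ is the known projection on the row space and $\gamma_\perp$ is $N(\mathbf 0,I/p)$ on its orthogonal complement. Here $|\gamma_0|^2=O_p(n_1/p)$. Hence, with probability tending to one, $|\gamma_0|^2\le\rho$ and $\mathrm P(\mathcal G\mid\mathcal A)=1-o(1)$.

For two conditionally independent copies, let $Q=\gamma_\perp^{\mathrm T}\gamma'_\perp$. When both lie in $\mathcal G$, we have $|Q|\le2$, and (A.8) is at most $C\|\chi\|_2^2(\rho^k+Q^2)$. Given $\gamma'\in\mathcal G$, the variable $Q$ is centered normal with variance at most $2/p$.

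Consider the control sample conditionally on $\mathcal A$ and $\gamma\in\mathcal G$. The second moment of its likelihood ratio against the uniform law is at most

$$
\mathrm P(\mathcal G\mid\mathcal A)^{-2}\,\mathrm E\big[1_{\mathcal G}(\gamma')e^{C\epsilon^2p(\rho^k+Q^2)}\mid\mathcal A\big]\le\{1+o(1)\}(1-4C\epsilon^2)^{-1/2}.
$$

For small $\epsilon$, the conditional total variation distance is below $1/4$. Together with Step 3, this puts the two laws of the whole sample within $1/4+o(1)$. □

**Proof of Proposition 1.** Use the preceding hypotheses with $h=h_0$. Increase $k$ so that $d^{3A}\rho^k\to0$. Run the estimator with each query $\varphi$ answered by $\int\varphi$, which is exact under the null. Apart from independent randomization, the queries and the output are then functions of the cases.

For any such query, the Cauchy–Schwarz inequality and (A.8) give, on the event used in Step 4,

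$$
\mathrm E\Big[1_{\mathcal G}(\gamma)\Big\{\int\varphi(f_\gamma-1)\Big\}^2\,\Big|\,\mathcal A\Big]\le\mathrm E^{1/2}\Big[1_{\mathcal G}(\gamma)1_{\mathcal G}(\gamma')\Big(\int f_\gamma f_{\gamma'}-1\Big)^2\,\Big|\,\mathcal A\Big]\le C\rho^k.
$$

By Markov's inequality and a union bound, all answers are also admissible under the alternative with probability $1-o(1)$. By Step 3, the two laws of the output are then within $o(1)$. The targets differ by at least $\epsilon h_0^\beta$. □
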